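# Neighbor sampling meets Weisfeiler-Lehman: depth has no exponential cost at bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbor sampling is the standard way to evaluate a graph neural network on a graph too large to read. Its known size-independent guarantees grow exponentially with the number of layers, as do the known bounds for general repeatedly nested expectations. We show that this growth is unnecessary when the width is bounded. For a mean-aggregation network of depth $k$ and width $d$, with arbitrary layers that are nonexpansive in the Euclidean norm, $\exp(O(d^4\log^{12}(4dk/\varepsilon)))$ nonadaptive queries determine the output at any vertex of any graph to accuracy $\varepsilon$. The sampling pattern corresponds to a variant of the Weisfeiler-Lehman measure hierarchy in which whole random walks replace single steps. The proof shows that two walks with the same samples behave almost as if their coupling were Markovian.

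## 1 Introduction

A message passing network computes the feature of a vertex by repeatedly averaging over neighbors and applying nonlinear maps. On a large graph the averages are replaced by samples [2]. Each sampled neighbor needs samples of its own, so the work multiplies from layer to layer. This is known as *neighbor explosion*. Sato, Yamada and Kashima [3] proved that $\widetilde O(\varepsilon^{-2k})$ queries suffice for $k$ Lipschitz layers, whatever the size of the graph. They proved optimality for $k=1$ and left optimality open for $k\ge2$. The same question arises for repeatedly nested expectations [5].

For fixed depth, multilevel Monte Carlo brings the exponent of $1/\varepsilon$ close to $2$ [6]. However, the dependence on the *depth* remains exponential, as the authors of [6] point out. This is unavoidable if every layer amplifies errors by a fixed factor. The remaining question is whether depth alone forces an exponential cost when no layer amplifies errors.

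**Contributions and connections to earlier work.** We answer this question negatively for every fixed width, and even for polylogarithmic width. The number of queries is then quasi-polynomial in both the depth and the inverse accuracy (Theorem 4.1). We assume no smoothness, monotonicity or strict contraction of the layers, and no mixing or reversibility of the random walk.

Our network model extends that of Chen, Lim, Mémoli, Wan and Wang [1]. They describe what a network can see through a hierarchy of measures on a labeled Markov chain, and they compare two hierarchies through step-by-step couplings. Their hierarchy uses one level per layer. We use one in which each level spans a whole walk, and show that polylogarithmically many levels suffice. Agreement of so few levels does not provide a step-by-step coupling. The main work is to control the resulting error.

The closest general estimates are those of [3, 5, 6]. More recent multilevel methods treat the depth as a constant [7] or branch at every stage [8]. Variance reduction with stored activations [4] keeps information on the whole graph. Exponential dependence on the horizon has been avoided for special recursions, including discounted Bellman equations [10] and optimal stopping. For the latter, Goldberg and Chen [9] obtain $e^{O(\varepsilon^{-2})}k^{O(1/\varepsilon)}$ samples, and they too nest simulations of whole paths.

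Several tools are borrowed. Iterated conditional laws of paths go back to Hoover and Keisler [11]. We adapt the halving argument [12], its conversion of mistake bounds into lists of predictors [13], and sequential chaining [14]. We also use the pinning argument of [15, 16] and an iteration resembling Widman's hole filling [17].

The theorem bounds queries, which is the complexity measure of [3]. The estimator comes from a minimax argument, and we do not show that it can be computed efficiently. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Networks on labeled Markov chains

Let $B$ be the closed unit ball of the Euclidean norm $|\cdot|$ on $\mathbb R^d$. A *labeled Markov chain* consists of a finite set $X$, a transition kernel $(m_x)_{x\in X}$, and a map $\ell:X\to Z$ into an arbitrary set of labels.

**Definition 1.** A *nonexpansive network* of depth $k$ and width $d$ is a sequence of maps $\varphi_1,\dots,\varphi_k:Z\times B\to B$, each $1$-Lipschitz in its second argument. Its features are
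$$h_0(x)=0,\qquad h_i(x)=\sum_{y\in X}m_x(y)\,\varphi_i\big(\ell(y),h_{i-1}(y)\big).\tag{1}$$

**Example 1.** Suppose that $\varphi_1$ reads only the label and that later layers ignore it. Then (1) is the feature recursion of the Markov chain neural networks of [1]. A graph-level average is one more layer, taken from an added start state. If the states are the histories of a process, (1) is a vector-valued repeatedly nested expectation.

**Example 2.** Consider a GraphSAGE network [2] with input features in $B$ and updates
$$z_i(v)=\mathrm{ReLU}\big(W_i'z_{i-1}(v)+W_i\operatorname{mean}_{u\sim v}z_{i-1}(u)\big),$$
where $\|W_i'\|\le q$ and $\|W_i\|\le1-q$ for some $q\in(0,1)$. Use the random walk that stays put with probability $q$. Let the state and its label also record whether the last step stayed. The preactivations then have the form (1), with $\varphi_i$ applying $W_i'/q$ or $W_i/(1-q)$ accordingly.

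### 2.2 Queries

An estimator knows the network and starts at a state $x$ of an unknown chain. A *query* at an already reached state $y$ draws a fresh successor from $m_y$ and returns its label. On a graph this takes a constant number of the degree, neighbor and feature queries of [3]. The goal is to estimate $h_k(x)$.

Prepending zero layers does not change the output, so we assume that $k$ is a power of two. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.3 The Weisfeiler-Lehman hierarchy and couplings

The Weisfeiler-Lehman (WL) measure hierarchy of [1] is defined by $\mathfrak l^{(0)}=\ell$ and $\mathfrak l^{(i)}(x)=(\mathfrak l^{(i-1)})_\#m_x$.

Call a coupling of two walks *Markovian* if, given both pasts, each walk takes its next step according to its own kernel. In [1], the nested Wasserstein distance between hierarchies is expressed through such couplings and shown to control Lipschitz networks. These facts have analogues in our argument, but the proofs below do not invoke them.

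## 3 The walk hierarchy

Each level of the WL hierarchy looks one step ahead. We instead look all the way to time $k$.

**Definition 2 (Walk hierarchy).** For $0\le t\le k$, set $\mathfrak w^0_t(x)=\ell(x)$ and
$$\mathfrak w^{r+1}_t(x)=\Big(\mathfrak w^r_t(x),\ \operatorname{Law}\big((\mathfrak w^r_u(X_u))_{t<u\le k}\mid X_t=x\big)\Big),$$
where $(X_u)$ follows the kernel $m$.

**Example 3.** Level one determines the $k$-step label distribution used for the lower bound on the WL distance in [1]. By backward induction on $t$, $\mathfrak w_t^{k-t}(x)$ determines $\mathfrak l^{(k-t)}(x)$. Thus level $k$ determines the depth-$k$ WL label.

Replacing each law by samples gives our sampling pattern.

**Definition 3 (Decorated walks).** Fix $M\ge1$. The level-$0$ *decoration* of $x$ at time $t$ is $\ell(x)$. A level-$(r+1)$ decoration consists of a level-$r$ decoration and $M$ *side walks*. Each side walk runs from $x$ through times $t+1,\dots,k$ and records level-$r$ decorations of the states it visits. All draws are fresh.

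A *level-$r$ decorated walk* $T^r=(T^r_0,\dots,T^r_k)$ records the level-$r$ decorations along a walk $X_0,\dots,X_k$.

**Proposition 3.1.** A level-$r$ decorated walk from $x$ takes at most $k(1+kM)^r$ queries. Its law is determined by $\mathfrak w_0^{r+1}(x)$.

The exponent in this cost is the number of levels, so our task is to bound the number of levels needed.

## 4 Estimating networks from decorated walks

For $\varepsilon\in(0,1)$, write $\Lambda=\log(4dk/\varepsilon)$.

**Theorem 4.1.** There are integers $M\le e^{C\Lambda}$ and $R\le Cd^4\Lambda^{11}$, depending only on $k,d,\varepsilon$, with the following property. For every nonexpansive network of depth $k$ and width $d$, there is a map $\theta$ such that
$$\mathbb E\,|\theta(T^R)-h_k(x)|^2\le\varepsilon^2$$
for every labeled Markov chain and every start state $x$. This estimator makes at most
$$\exp\big(Cd^4\log^{12}(4dk/\varepsilon)\big)$$
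queries.

The queries depend neither on the network nor on the answers received. For fixed accuracy, their number is quasi-polynomial in $k$ when $d$ is polylogarithmic in $k$. It is $e^{o(k)}$ when $d\le k^a$ for a fixed $a<1/4$.

Together with Proposition 3.1, the theorem also limits what deep networks can distinguish.

**Corollary 4.2.** Let $x$ and $y$ be states of two labeled Markov chains with $\mathfrak w_0^{R+1}(x)=\mathfrak w_0^{R+1}(y)$. Then $|h_k(x)-h_k(y)|\le2\varepsilon$ for every nonexpansive network of depth $k$ and width $d$.

**Remark 4.3 (Expansive layers).** Suppose that $\varphi_i$ is $c_i$-Lipschitz with $c_i\ge1$. We can take $c_1=1$, since $h_0=0$. Put $P_i=c_1\cdots c_i$ and $P_0=1$, and let $\Pi$ be the projection onto $B$. The maps $\varphi_i(z,\Pi(P_{i-1}u))/P_i$ form a nonexpansive network with features $h_i/P_i$. The query bound therefore holds with $\varepsilon/P_k$ in place of $\varepsilon$.

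Some dependence on $P_k$ is necessary. A width-one network can multiply the mean of a $\pm1$ coin by $P_k$ and clip it to $[-1,1]$. For $\varepsilon\le1/4$, distinguishing the means $\pm2\varepsilon/P_k$ takes $\Omega(P_k^2/\varepsilon^2)$ samples. At fixed width and fixed accuracy $\varepsilon\le1/4$, the worst-case cost is thus quasi-polynomial in $k$ exactly when $P_k$ is.

We derive Theorem 4.1 from an average-case statement.

**Proposition 4.4.** With $M$ and $R$ as in Theorem 4.1, every nonexpansive network, every chain and every distribution of $X_0$ satisfy
$$\mathbb E\,\big|h_k(X_0)-\mathbb E[h_k(X_0)\mid T^R]\big|^2\le\varepsilon^2/4.$$

## 5 Relationship with Markovian couplings

This section states the three estimates behind Proposition 4.4. Fix a network, a chain and a distribution of $X_0$.

Put $\delta=\varepsilon/(4k)$ and $\tau=k\delta^2$. Choose a $\delta$-net $\mathcal N\subset B$ with at most $(3/\delta)^d$ points, and write $\bar v$ for a fixed nearest net point to $v$. Set
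$$H=\log(|\mathcal N|+1)\le Cd\Lambda,\qquad M=\big\lceil(32k(H+1)/\delta^2)^2\big\rceil.$$
Then $32k/\sqrt M\le\delta^2$ and $32kH/M\le\delta^2$. Finally, let $\beta=C_0d^2\Lambda^3$, where the absolute constant $C_0\ge1$ is fixed in Appendix B.2.2.

### 5.1 Replicas

Decorate one walk at all levels, each level extending the previous one. Let $\mathcal F_t$ be generated by its states and decorations up to time $t$. Let $\mathcal O_r=\sigma(T^r)$. Define
$$g_t=h_{k-t}(X_t),\qquad \xi_{t+1}=\varphi_{k-t}\big(\ell(X_{t+1}),g_{t+1}\big)-g_t.$$
Then $g_k=0$, and (1) gives $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$. We measure progress by
$$D_r=\sum_{t=1}^k\mathbb E\,\big|\xi_t-\mathbb E[\xi_t\mid\mathcal O_r]\big|^2.$$
This quantity is nonincreasing in $r$ and at most $4k$.

Consider a second walk with the same labels, marked by primes, and put $u_t=g_t-g_t'$. Nonexpansiveness gives
$$|u_t+\xi_{t+1}-\xi'_{t+1}|\le|u_{t+1}|,\tag{2}$$
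or equivalently,
$$|u_t|^2+|\xi_{t+1}-\xi'_{t+1}|^2\le|u_{t+1}|^2-2\langle u_t,\xi_{t+1}-\xi'_{t+1}\rangle.\tag{3}$$

Under a Markovian coupling the last term has mean zero, so $u_k=0$ forces $u_0=0$. Our couplings need not be Markovian, because $g_t'$ can carry information about later steps of the first walk.

Let $\mathcal D$ be the family of dyadic intervals in $\{0,\dots,k-1\}$. It has fewer than $2k$ members, and each time belongs to at most $C\Lambda$ of them.

**Definition 4 (Replicas).** Let $I=[i,j)\in\mathcal D$. The *$(r,I)$-replica* is a conditionally independent copy of the whole experiment, given $\mathcal O_r$ and $\bar g_j$. For this replica, put
$$G_{r,I}=\max_{t\in I}|g_t-g_t'|,\qquad A_r=\sum_{I\in\mathcal D}\mathbb E\,G_{r,I}^2.$$

### 5.2 Causal lists

We bound the last term of (3) by approximating $g'$ with one of a limited number of sequences that do not look ahead.

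**Definition 5 (Causal lists).** A *level-$r$ causal list* on $I$ is a nonempty family of at most $e^\beta$ sequences $(a_t)_{t\in I}$ in $B$, where each $a_t$ is a function of $T^r_{\le t}$. Its error is
$$\rho_I=\min_a\max_{t\in I}|g_t-a_t|.$$
Choose on each $I\in\mathcal D$ a list minimizing $\mathbb E\rho_I^2$, and let $L_r=\sum_{I\in\mathcal D}\mathbb E\rho_I^2$.

The minimizers exist by compactness, since $T^r$ takes finitely many values. Also $L_r\le8k$.

The first estimate says that accurate lists keep replicas close.

**Proposition 5.1.** For $r\ge1$ and $0<\gamma\le1$,
$$A_r\le\gamma L_r+\frac C\gamma\big(\beta\Lambda^3D_{r-1}+\tau\big).$$

Conversely, close replicas yield accurate lists one level higher. This is the only step that uses the width.

**Proposition 5.2.** For $r\ge0$, we have $L_{r+1}\le C(A_r+\tau)$.

The last estimate says that $D_r$ cannot stall while it is large.

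**Proposition 5.3.** For $r\ge1$,
$$D_r\le C\sqrt{\beta\Lambda\,(A_r+L_r+\tau)\,(D_{r-1}-D_{r+1})}+\tau.$$

Together, these estimates halve an upper bound on $D_r$ every $C\beta^2\Lambda^4$ levels, until it is of order $\tau$.

## 6 Conclusion and future directions

At bounded width, nonexpansive networks do not require exponentially many neighbor queries in their depth. Three questions remain:

- Can the estimator be computed in quasi-polynomial time?
- Do polynomially many queries suffice at every fixed width?
- What is the optimal dependence on the width? We have not optimized the exponents, and Theorem 4.1 gives no subexponential bound once $d\ge k^{1/4}$.

## References

1. S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML, 2022.
2. W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.
3. R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. ACM TKDD 16(5), 2022.
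4. J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
5. T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood. On nesting Monte Carlo estimators. ICML, 2018.
6. Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
7. Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
8. B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
9. D. Goldberg, Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.
10. C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.
11. D. Hoover, H. J. Keisler. Adapted probability distributions. Trans. AMS 286, 1984.
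12. N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning 2, 1988.
13. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
14. A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields 161, 2015.
15. A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19, 2008.
16. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
17. K.-O. Widman. Hölder continuity of solutions of elliptic systems. Manuscripta Math. 5, 1971.
18. L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. Amer. Math. Monthly 117, 2010.
19. M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.

## Appendix A. Extra details

For a random vector, write $\|V\|=(\mathbb E|V|^2)^{1/2}$. For a sequence, write $\|\zeta\|^2=\sum_t\|\zeta_t\|^2$. Martingale differences always refer to $(\mathcal F_t)$. The operator
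$$\Delta_tV=\mathbb E[V\mid\mathcal F_t]-\mathbb E[V\mid\mathcal F_{t-1}]$$
is an orthogonal projection. Let $\mathcal S=\{2^n\delta:n\ge0\}\cap(0,4]$, so that $|\mathcal S|\le C\Lambda$.

### A.1 Side walks and conditional expectations

Let $S_{t,1},\dots,S_{t,M}$ be the side walks that extend $T^r_t$ to $T^{r+1}_t$. Taking $\mathcal F_{-1}$ to be trivial, the construction has the following property.

> **(E)** Given $\mathcal F_{t-1}$, $X_t$ and $T_t^r$, the sequences $S_{t,1},\dots,S_{t,M},T^r_{>t}$ are independent and identically distributed. Their law depends only on $X_t$, and is also the law of $T^r_{>t}$ given $\mathcal F_t$.

**Lemma A.1.** If $V$ is $\mathcal O_r$-measurable and $|V|\le2$, then $\Delta_tV$ is within $4/\sqrt M$, in the norm $\|\cdot\|$, of an $\mathcal O_{r+1}$-measurable vector.

*Proof.* Write $V=v(T^r_{\le t},T^r_{>t})$. By (E), the average $M^{-1}\sum_n v(T^r_{\le t},S_{t,n})$ estimates $\mathbb E[V\mid\mathcal F_t]$ with mean square error at most $4/M$. Do the same at time $t-1$ and subtract. ∎

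Define martingale differences
$$\eta_t^r=\Delta_t\big(\xi_t-\mathbb E[\xi_t\mid\mathcal O_r]\big).$$
Because $\Delta_t$ is a projection and the $\mathcal O_r$ increase,
$$\|\eta^r\|^2\le D_r,\qquad\|\eta^{r-1}-\eta^{r+1}\|^2\le D_{r-1}-D_{r+1}.\tag{4}$$
Moreover, $\xi_t-\eta_t^{r-1}=\Delta_t\mathbb E[\xi_t\mid\mathcal O_{r-1}]$. Lemma A.1 therefore gives
$$\xi_t-\eta_t^{r-1}=o_t+e_t,\qquad o_t\text{ is }\mathcal O_r\text{-measurable},\qquad\|e_t\|\le4/\sqrt M.\tag{5}$$

### A.2 Useful facts about martingales

**Lemma A.2.** Let $J$ be an interval and $\zeta$ a sequence of martingale differences. Let $v^1,\dots,v^N$ be adapted sequences on $J$, bounded in norm by $2$. There is a random variable $\Gamma\ge0$ with
$$\mathbb E\Gamma^2\le C(\log N+\Lambda)\sum_{t\in J}\|\zeta_{t+1}\|^2$$
such that, simultaneously for all $w$ and all intervals $K\subseteq J$,
$$\Big|\sum_{t\in K}\langle v^w_t,\zeta_{t+1}\rangle\Big|\le\Big(\max_{t\in J}|v^w_t|+\delta\Big)\Gamma.$$

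*Proof.* For $p\ge2$, the function $F(x)=|x|_p^2$ satisfies
$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+(p-1)F(y);$$
see [18]. Apply this to the increments of a martingale $Y$ in $\mathbb R^q$ starting at zero, with $p=2+\log q$. The norms $|\cdot|_p$ and $|\cdot|_\infty$ differ by a factor of at most $e$. With Doob's inequality, this gives
$$\mathbb E\max_n|Y_n|_\infty^2\le Cp\sum_n\mathbb E|Y_{n+1}-Y_n|_\infty^2.$$

Use the martingale with coordinates
$$Y^{w,s}_n=\sum_{t\in J,\ t<n}\langle\Pi(v^w_t/s),\zeta_{t+1}\rangle,\qquad w\le N,\quad s\in\mathcal S,$$
and put $\Gamma=4\max_n|Y_n|_\infty$. The moment bound follows.

For a given $w$, take the least $s\in\mathcal S$ with $s\ge\max_t|v^w_t|$. Then $s\le2(\max_t|v_t^w|+\delta)$, and the sum over $K$ is $s$ times a difference of two values of $Y^{w,s}$. ∎

**Lemma A.3 (Chaining).** Fix $r$ and martingale differences $\zeta$. There are numbers $\kappa_J,\lambda_J\ge0$, indexed by $J\in\mathcal D$, with
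$$\sum_J\kappa_J^2\le C(L_r+\tau),\qquad\sum_J\lambda_J^2\le C\beta\Lambda\|\zeta\|^2,\tag{6}$$
such that for every $I\in\mathcal D$ the $(r,I)$-replica satisfies
$$\mathbb E\max_{K\subseteq I}\Big|\sum_{t\in K}\langle u_t,\zeta_{t+1}\rangle\Big|\le\|G_{r,I}\|\lambda_I+2\sum_{J\subseteq I}\kappa_J\lambda_J.\tag{7}$$
Here $K$ ranges over intervals and $J$ over dyadic intervals.

*Proof.* Take the optimal level-$r$ lists, and let $J^+$ denote the parent of $J$ in $\mathcal D$. On $J$, apply Lemma A.2 to all sequences $a-g$ and $a-a^+$, where $a$ belongs to the list of $J$ and $a^+$ to that of $J^+$. Terms involving $J^+$ are omitted at the root.

There are at most $2e^{2\beta}$ such sequences, and all are adapted. Call the resulting variable $\Gamma_J$. If $J=\{t\}$, replace it by $\max(\Gamma_J,|\zeta_{t+1}|)$. Set
$$\lambda_J=\|\Gamma_J\|,\qquad\kappa_J=\|\rho_J\|+\|\rho_{J^+}\|+\delta.$$
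Each interval has at most two children, and each time lies in at most $C\Lambda$ intervals. This proves (6).

Let $a^J$ be a member of the list of $J$ closest to the replica's sequence $g'$, and let $\rho_J'$ be its error. The pairs $(g',T^r)$ and $(g,T^r)$ have the same law, so $\|\rho'_J\|=\|\rho_J\|$. For $t\in I$,
$$g_t'-g_t=(g_t'-a_t^{\{t\}})+\sum_{J:\ t\in J\subsetneq I}(a_t^J-a_t^{J^+})+(a_t^I-g_t).$$
The three kinds of terms have norms at most $\rho'_{\{t\}}$, $\rho'_J+\rho'_{J^+}$ and $\rho'_I+G_{r,I}$, respectively.

Pair this identity with $\zeta_{t+1}$ and sum over $K$. Lemma A.2 holds simultaneously for all list members, so it applies to the chosen ones on each interval $K\cap J$. Hence
$$\Big|\sum_{t\in K}\langle u_t,\zeta_{t+1}\rangle\Big|\le G_{r,I}\Gamma_I+2\sum_{J\subseteq I}(\rho'_J+\rho'_{J^+}+\delta)\Gamma_J.$$
Taking expectations and applying Cauchy-Schwarz gives (7). ∎

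## Appendix B. Proofs

### B.1 Proofs from Section 3

#### B.1.1 Proof of Proposition 3.1

Let $N_r$ be the cost at level $r$. Then $N_0=k$. Passing to level $r+1$ adds $kM$ nonempty side walks, each costing at most $N_r$. Thus $N_{r+1}\le(1+kM)N_r$.

We claim that the law of a level-$r$ decoration of $x$ at time $t$ is a function of $\mathfrak w^r_t(x)$. This is clear for $r=0$. Suppose it holds for $r$. Decorations are independent given the visited states, so the law of a side walk with level-$r$ decorations is determined by the second component of $\mathfrak w_t^{r+1}(x)$. This proves the claim for $r+1$. The same reasoning at $t=0$ shows that $\mathfrak w_0^{r+1}(x)$ determines the law of $T^r$. ∎

### B.2 Proofs from Section 5

#### B.2.1 Proof of Proposition 5.1

Take the $(r,I)$-replica for $I=[i,j)$. Since $\bar g_j=\bar g'_j$, we have $|u_j|\le2\delta$. Summing (3) from any $t\in I$ to $j-1$ gives
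$$G_{r,I}^2\le4\delta^2+2\max_{K\subseteq I}\Big|\sum_{t\in K}\langle u_t,\xi_{t+1}-\xi'_{t+1}\rangle\Big|.$$

Substitute (5) in both copies. The terms $o_t$ cancel. The terms $e_t$ contribute at most $32k/\sqrt M\le\delta^2$ in expectation. Since the copies are exchangeable,
$$\mathbb EG_{r,I}^2\le5\delta^2+4\,\mathbb E\max_{K\subseteq I}\Big|\sum_{t\in K}\langle u_t,\eta^{r-1}_{t+1}\rangle\Big|.$$

Apply Lemma A.3 with $\zeta=\eta^{r-1}$. Using $4xy\le x^2/2+8y^2$ and rearranging, we get
$$\mathbb EG_{r,I}^2\le10\delta^2+16\lambda_I^2+16\sum_{J\subseteq I}\kappa_J\lambda_J.$$

Now sum over $I$. Each $J$ has at most $C\Lambda$ ancestors, so (4), (6) and Cauchy-Schwarz yield
$$A_r\le20\tau+C\beta\Lambda D_{r-1}+C\sqrt{(L_r+\tau)\,\beta\Lambda^3D_{r-1}}.$$
The arithmetic-geometric mean inequality finishes the proof. ∎

#### B.2.2 Proof of Proposition 5.2

Fix $I=[i,j)\in\mathcal D$, and define
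$$\hat g_t=\mathbb E[g_t\mid\mathcal O_r,\bar g_j],\qquad U=\max_{t\in I}|g_t-\hat g_t|.$$
Jensen's inequality gives $\mathbb EU^2\le\mathbb EG_{r,I}^2$. We construct a level-$(r+1)$ causal list on $I$ with
$$\mathbb E\rho_I^2\le C(\mathbb EU^2+\delta^2).\tag{8}$$
Summing (8) over $I$ proves the proposition.

Fix a scale $s\in\mathcal S$. Let $W=\bar g_j$ if $U\le s$, and let $W=\bot$ otherwise. Then $W$ takes at most $e^H$ values. Given $\mathcal O_r$ and a value $W\ne\bot$, the point $\hat g_t$ is fixed and $|\bar g_t-\hat g_t|\le s+\delta\le2s$. Consequently:

> **(D)** Given $\mathcal O_r$ and a value $W\ne\bot$, any two possible values of $\bar g_t$, for $t\in I$, are within $4s$ of each other.

**Step 1: a predictor that receives corrections.** We define messages $\alpha_t\in\mathcal N\cup\{*\}$ for $t\in I$, in increasing order of $t$. Write $\mathsf I$ for mutual information. Once $\alpha_{<t}$ is defined, let
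$$\mathcal A_{t,n}=\sigma\big(T^{r+1}_{<t},\,T_t^r,\,\alpha_{<t},\,S_{t,1},\dots,S_{t,n}\big).$$
By the chain rule,
$$\sum_{n=0}^{M-1}\mathsf I(\bar g_t;S_{t,n+1}\mid\mathcal A_{t,n})\le H.$$
Choose a deterministic $n$ whose term is at most $H/M$, and put $\mathcal A_t=\mathcal A_{t,n}$. The earlier messages are $\mathcal F_{t-1}$-measurable by their definition below. So (E) allows us to replace $S_{t,n+1}$ by $T^r_{>t}$:
$$\mathsf I(\bar g_t;T^r_{>t}\mid\mathcal A_t)\le H/M.\tag{9}$$

Let $p_t$ be the law of $\bar g_t$ given $\mathcal A_t$. Let $c_t\in\mathcal N$ maximize the $p_t$-mass of the closed ball of radius $4s$ around it, with a fixed rule for ties. The prediction $a_t$ and the message $\alpha_t$ are as follows.

- If $|\bar g_t-c_t|\le8s$, set $\alpha_t=*$ and $a_t=c_t$.
- Otherwise set $\alpha_t=a_t=\bar g_t$, and call time $t$ a *correction*.

In both cases $|g_t-a_t|\le9s$. Also, $a_t$ is a function of $T^{r+1}_{\le t}$ and $\alpha_{\le t}$.

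**Step 2: regular times.** Put $\mathcal B_t=\mathcal A_t\vee\mathcal O_r$ for $t\in I$, and $\mathcal B_j=\mathcal B_{j-1}\vee\sigma(\alpha_{j-1})$. These form a filtration in which $\alpha_t$ is $\mathcal B_{t+1}$-measurable. Let $\tilde p_t$ be the law of $\bar g_t$ given $\mathcal B_t$. Call $t$ *regular* if
$$d_{\rm TV}(p_t,\tilde p_t)\le1/8\quad\text{and}\quad\mathbb P(W=\bot\mid\mathcal B_t)\le1/8.$$
This event belongs to $\mathcal B_t$.

The left side of (9) equals $\mathbb E\,\mathrm{KL}(\tilde p_t\|p_t)$. By the inequalities of Pinsker and Markov, the first condition fails at a given time with probability at most $32H/M$. Doob's maximal inequality bounds the probability that the second ever fails. Thus
$$\mathbb P(\text{some }t\in I\text{ is not regular})\le\delta^2+8\,\mathbb P(U>s).\tag{10}$$

**Step 3: regular corrections are few.** Condition on an atom of $\mathcal B_t$ on which $t$ is regular. Let $v\ne*$ be a possible value of $\alpha_t$. The balls of radius $4s$ around $v$ and $c_t$ are disjoint. By the choice of $c_t$, the ball around $v$ has $p_t$-mass at most $1/2$. Its $\tilde p_t$-mass is therefore at most $5/8$.

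Let $\mathcal W_v$ be the set of values of $W$ that can occur together with $\alpha_t=v$. By (D), if $W\in\mathcal W_v\setminus\{\bot\}$, then $|\bar g_t-v|\le4s$. Hence
$$\mathbb P(W\in\mathcal W_v\mid\mathcal B_t)\le5/8+1/8=3/4.$$
Conditioning further on $\alpha_t=v$ confines $W$ to $\mathcal W_v$. The resulting law thus has relative entropy at least $\log(4/3)>1/4$ from the previous one.

Let $H_t\in[0,H]$ be the entropy of $W$ on the current atom of $\mathcal B_t$. Averaging over $v$, and using that further conditioning decreases expected entropy, gives
$$H_t-\mathbb E[H_{t+1}\mid\mathcal B_t]\ge\tfrac14\,\mathbf 1_{\{t\text{ regular}\}}\,\mathbb P(\alpha_t\ne*\mid\mathcal B_t).$$

From any stopping time of $(\mathcal B_t)$ onward, the conditional expected number of regular corrections is therefore at most $4H$. By Markov's inequality, another $\lceil8H\rceil$ of them occur with conditional probability at most $1/2$. Apply this $\lceil2\log_2(1/\delta)\rceil$ times, and put
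$$n_0=\lceil8H\rceil\,\lceil2\log_2(1/\delta)\rceil.$$
Together with (10), this gives
$$\mathbb P(\text{more than }n_0\text{ corrections})\le2\delta^2+8\,\mathbb P(U>s).\tag{11}$$

**Step 4: the list.** For each $s\in\mathcal S$ and each fixed message string with at most $n_0$ entries other than $*$, include the predictions obtained by feeding that string to the predictor. On histories of probability zero, let $c_t$ be a fixed net point. Each resulting $a_t$ is a function of $T^{r+1}_{\le t}$ alone.

The logarithm of the list size is at most
$$\log|\mathcal S|+n_0\log(1+k|\mathcal N|)\le C_0d^2\Lambda^3$$
for an absolute constant $C_0$. This fixes the constant in $\beta$.

If the true message string at scale $s$ has at most $n_0$ corrections, then $\rho_I\le9s$. Also $\rho_I\le2$. By (11),
$$\mathbb E\rho_I^2\le81\delta^2+\sum_{s\in\mathcal S}(18s)^2\big(2\delta^2+8\,\mathbb P(U>s)\big)\le C(\delta^2+\mathbb EU^2).$$
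This is (8). ∎

#### B.2.3 Proof of Proposition 5.3

Take the $(r,I)$-replica with $I=[0,k)$. Since $g_k=0$, it is a conditionally independent copy given $\mathcal O_r$ alone. Write $\hat g_t=\mathbb E[g_t\mid\mathcal O_r]$.

Sum (3) over all $t$ and take expectations. We have $\sum_t\mathbb E|\xi_t-\xi'_t|^2=2D_r$ and $\mathbb E\langle g_t,\xi_{t+1}\rangle=0$. Exchangeability then gives
$$D_r\le-2\sum_t\mathbb E\langle u_t,\xi_{t+1}\rangle=2\sum_t\mathbb E\langle\hat g_t,\xi_{t+1}\rangle.\tag{12}$$

Set $\zeta=\eta^{r-1}-\eta^{r+1}$, and split $\xi$ into three sequences of martingale differences:
$$\xi=(\xi-\eta^{r-1})+\eta^{r+1}+\zeta.$$

The first sequence is orthogonal to $g_t$ at time $t+1$. Also, $\hat g_t-g_t$ is orthogonal to every $\mathcal O_r$-measurable vector. So (5) gives
$$\big|\mathbb E\langle\hat g_t,\xi_{t+1}-\eta^{r-1}_{t+1}\rangle\big|=\big|\mathbb E\langle\hat g_t-g_t,e_{t+1}\rangle\big|\le8/\sqrt M.$$

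For the second sequence, self-adjointness of $\Delta_{t+1}$ and Lemma A.1 give
$$\big|\mathbb E\langle\hat g_t,\eta^{r+1}_{t+1}\rangle\big|=\big|\mathbb E\big\langle\Delta_{t+1}\hat g_t,\ \xi_{t+1}-\mathbb E[\xi_{t+1}\mid\mathcal O_{r+1}]\big\rangle\big|\le8/\sqrt M.$$
These two sequences contribute at most $32k/\sqrt M\le\tau$ to (12).

For the third, conditional independence and the martingale property give
$$\mathbb E\langle\hat g_t,\zeta_{t+1}\rangle=\mathbb E\langle g'_t,\zeta_{t+1}\rangle=-\mathbb E\langle u_t,\zeta_{t+1}\rangle.$$
By Lemma A.3 and Cauchy-Schwarz, the sum of these terms is at most
$$C\sqrt{(A_r+L_r+\tau)\,\beta\Lambda}\;\|\zeta\|.$$
Now apply (4). ∎

### B.3 Proofs from Section 4

#### B.3.1 Proof of Proposition 4.4

Combine Propositions 5.1 and 5.2, taking $\gamma$ to be a sufficiently small absolute constant. For $r\ge1$, this gives
$$L_{r+1}\le\tfrac12L_r+C(\beta\Lambda^3D_{r-1}+\tau).\tag{13}$$

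Suppose that $D_{r_0}\le\omega$, where $\omega\ge4\tau$. Put $r_1=r_0+1+\lceil\log_2(8/\delta^2)\rceil$. Iterating (13) from $L_{r_0+1}\le8k$, and then using Proposition 5.1, we obtain
$$A_r+L_r+\tau\le C\beta\Lambda^3\omega\qquad\text{for all }r\ge r_1.$$

For any $n\ge1$, telescoping gives
$$\sum_{r=r_1}^{r_1+n-1}(D_{r-1}-D_{r+1})\le2\omega.$$
Some term is at most $2\omega/n$. At that level, Proposition 5.3 yields
$$D_r\le C\beta\Lambda^2\omega/\sqrt n+\tau.$$
This is at most $\omega/2$ once $n$ is a sufficiently large constant multiple of $\beta^2\Lambda^4$.

Start from $D_0\le4k$. After at most $C\Lambda$ such halvings, we reach $D_R\le4\tau$ with
$$R\le C\beta^2\Lambda^5\le Cd^4\Lambda^{11}.$$
Since $D_r$ is nonincreasing, $R$ can be chosen to depend only on $k,d,\varepsilon$.

For the $(R,[0,k))$-replica, (2) and $u_k=0$ imply $|u_0|\le\sum_t|\xi_t-\xi_t'|$. Therefore
$$\mathbb E\big|g_0-\mathbb E[g_0\mid\mathcal O_R]\big|^2=\tfrac12\mathbb E|u_0|^2\le kD_R\le4k^2\delta^2=\varepsilon^2/4.\qquad∎$$

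#### B.3.2 Proof of Theorem 4.1

First suppose that $Z$ is finite. The possible values of $T^R$ then form a finite set $\Omega$ that does not depend on the chain. The estimators $\theta:\Omega\to B$ form a compact convex set. For each chain and start state, the mean square error is a continuous convex function of $\theta$.

Take finitely many chains with start states. Any mixture of them is one chain, their disjoint union, with a random start state. By Proposition 4.4, the conditional mean has average error at most $\varepsilon^2/4$ for that mixture.

The minimax theorem [19] allows minimum and maximum to be exchanged for a continuous convex-concave function on a product of compact convex sets. Hence a single $\theta$ has mean square error at most $\varepsilon^2/4$ on every member of the finite family. By the finite intersection property, a single $\theta$ achieves this on all chains and start states.

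Now let $Z$ be arbitrary. By the Arzelà-Ascoli theorem, the $k$-tuples of $1$-Lipschitz maps $B\to B$ are totally bounded in the uniform norm. There is therefore a map $\pi:Z\to Z$ with finite image such that
$$|\varphi_i(z,u)-\varphi_i(\pi(z),u)|\le\varepsilon/(2k)\qquad\text{for all }i,z,u.$$
By induction in (1), replacing $\ell$ by $\pi\circ\ell$ changes $h_k$ by at most $\varepsilon/2$. Apply the preceding estimator to the replaced labels. Its root mean square error for the original output is at most $\varepsilon$.

By Proposition 3.1, the number of queries is at most $k(1+kM)^R\le\exp(Cd^4\Lambda^{12})$. ∎

#### B.3.3 Proof of Corollary 4.2

By Proposition 3.1, the decorated walks $T^R$ from $x$ and from $y$ have the same law. By Theorem 4.1, the common mean of $\theta(T^R)$ is within $\varepsilon$ of both $h_k(x)$ and $h_k(y)$. ∎
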